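\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{bound}{Bound}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A short proof that the New-Jersey and UVW outer bounds coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Nair showed that the New-Jersey outer bound for the two-receiver discrete memoryless broadcast channel equals the computable UVW outer bound, and that it reduces to the UV outer bound when there is no common message. This note gives a shorter proof, with all alphabets finite as in the original. One comparison of the inequalities yields both inclusions, and a single one-time pad, whose keys are the independent auxiliaries, meets all the requirements of the New-Jersey bound at once.
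\end{abstract}

\section{Introduction}

The New-Jersey outer bound of Liang, Kramer and Shamai \cite{lks08} has five auxiliary random variables, three of them independent, and comes without cardinality bounds. Nair \cite{nai11} proved that it equals a region with three auxiliaries of bounded size. That region, the UVW bound, is the form in use today; see for example \cite{gln26}. The purpose of this note is to simplify the proof of the equality.

Fix a channel $p(y,z|x)$. Throughout, all alphabets are finite, rates are non-negative, and the auxiliaries are jointly independent of $(Y,Z)$ given $X$. The {\em mirror image} of an inequality is obtained by exchanging $(R_1,U,W_1,Y)$ with $(R_2,V,W_2,Z)$.

\medskip
\begin{bound}[New-Jersey bound \cite{lks08}, as stated in \cite{nai11}]
\label{bd:nj}
The closure of the set of triples $(R_0,R_1,R_2)$ that satisfy
{\small\begin{subequations}
\begin{align}
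R_0 &\le I(T;Y|W_1) \label{eq:a}\\
R_0+R_1 &\le I(T,U;Y|W_1) \label{eq:b}\\
R_0+R_2 &\le I(T,W_2;Y|W_1)+I(V;Z|T,W_1,W_2) \label{eq:c}\\
R_0+R_1+R_2 &\le I(T,U,W_2;Y|W_1)+I(V;Z|T,U,W_1,W_2) \label{eq:d}\\
R_0+R_1+R_2 &\le I(T,W_2;Y|W_1)+I(V;Z|T,W_1,W_2)+I(U;Y|T,V,W_1,W_2) \label{eq:e}\\
R_1 &\le I(U;Y|W_1) \label{eq:f}
\end{align}
\end{subequations}}%
and the six mirror images, for some $p(t)p(u)p(v)p(w_1,w_2,x|t,u,v)$.
\end{bound}
\medskip

\begin{remark}
This form incorporates an observation of Gohari and Anantharam reported in \cite{nai11}. The original has $I(T,W_1,W_2;Y)$ as the first term of \eqref{eq:e}, and likewise in the mirror image. The proof below applies to either version. We neither use nor reprove the fact that the bound contains the capacity region.
\end{remark}
\medskip

The next two regions are from \cite{nai11}. Write $\mu=\min\{I(W;Y),I(W;Z)\}$.

\medskip
\begin{bound}
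\label{bd:mid}
The set of triples $(R_0,R_1,R_2)$ that satisfy, for some $p(u,v,w,x)$,
\begin{align*}
R_0 &\le \mu\\
R_0+R_1 &\le \mu+I(U;Y|W)\\
R_0+R_2 &\le \mu+I(V;Z|W)\\
R_0+R_1+R_2 &\le \mu+I(U;Y|W)+I(V;Z|U,W)\\
R_0+R_1+R_2 &\le \mu+I(V;Z|W)+I(U;Y|V,W).
\end{align*}
\end{bound}

\begin{bound}[UVW bound]
\label{bd:uvw}
The region obtained from Bound \ref{bd:mid} by writing $I(X;Z|U,W)$ for $I(V;Z|U,W)$ and $I(X;Y|V,W)$ for $I(U;Y|V,W)$.
\end{bound}
\medskip

\begin{theorem}
\label{th:main}
Under the conventions above, the following hold.
\begin{itemize}
\item[(i)] Bounds \ref{bd:nj}, \ref{bd:mid} and \ref{bd:uvw} are the same region. In Bound \ref{bd:nj} one may omit the closure and require, simultaneously, that $T,U,V$ are uniform, that $X$ is a function of the auxiliaries, and that $W_1=W_2$ is independent of $X$.
\item[(ii)] In Bound \ref{bd:uvw} one may take $|\mathcal W|\le|\cX|+5$ and $|\mathcal U|,|\mathcal V|\le|\cX|+1$.
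\item[(iii)] The section $R_0=0$ of this region is the UV outer bound of \cite{nae07}, recalled in Claim \ref{cl:uv}.
\end{itemize}
\end{theorem}
\medskip

\begin{remark}
The theorem is due to Nair \cite{nai11}, apart from the assertion about $W_1=W_2$. The new proof relates to earlier work as follows.
\begin{itemize}
\item The argument in \cite{nai11} goes through an intermediate region in which independence is dropped. It restores independence by cyclic shifts, following Nair and Wang \cite{naw08}, and verifies this by computing ten marginal distributions and fourteen information terms. A substitution and a separate reduction to deterministic $X$ then complete the proof.
\item Here we go from Bound \ref{bd:uvw} to Bound \ref{bd:nj} in one step. We choose the independent uniform auxiliaries first, use them as keys, and let $W_1=W_2$ be a ciphertext. With this choice the comparison that proves the easy inclusion becomes an equality. No intermediate region, table of marginals or separate reduction is needed.
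\item Masking by modular addition is not new. It is the one-time pad \cite{sha49}, and our ciphertext merges the shifts of \cite{naw08,nai11} with the splitting of $X$ between two auxiliaries due to Nair and El Gamal \cite[Lemma 3.2]{nae07}. The substitution in Claim \ref{cl:compare} is from \cite{nai11}. So are the arguments of Section \ref{se:uvw}, except that we use a vertex of a polytope in place of the Fenchel--Bunt theorem.
\end{itemize}
\end{remark}

\section{The equivalence of Bounds \ref{bd:nj}, \ref{bd:mid} and \ref{bd:uvw}}
\label{se:equiv}

For a fixed joint distribution, let $\cP_1(T,U,V,W_1,W_2)$, $\cP_2(U,V,W)$ and $\cP_3(U,V,W)$ be the polytopes of rate triples defined by the inequalities of the three bounds. Data processing gives $\cP_2(U,V,W)\subseteq\cP_3(U,V,W)$.

\medskip
\begin{claim}
\label{cl:compare}
Let $W^*=(T,W_1,W_2)$. Then $\cP_1(T,U,V,W_1,W_2)\subseteq\cP_2(U,V,W^*)$. If $W_1=W_2$ is independent of $X$, then \eqref{eq:a}--\eqref{eq:e} and their mirror images define exactly $\cP_2(U,V,W^*)$.
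\end{claim}
\medskip

\begin{IEEEproof}
Expanding the minimum, $\cP_2(U,V,W^*)$ is defined by
\begin{align*}
R_0 &\le I(W^*;Y)\\
R_0+R_1 &\le I(U,W^*;Y)\\
R_0+R_2 &\le I(W^*;Y)+I(V;Z|W^*)\\
R_0+R_1+R_2 &\le I(U,W^*;Y)+I(V;Z|U,W^*)\\
R_0+R_1+R_2 &\le I(W^*;Y)+I(V;Z|W^*)+I(U;Y|V,W^*)
\end{align*}
and the mirror images. These lines are \eqref{eq:a}--\eqref{eq:e}, in order, with the first term on each right side changed from the form $I(S;Y|W_1)$ to $I(S,W_1,W_2;Y)$. The change adds
\[
I(W_1;Y)+I(W_2;Y|S,W_1).
\]
This is non-negative, and it is zero if $W_1=W_2$ is independent of $X$ and hence of $Y$. The mirror images behave in the same way.
\end{IEEEproof}
\medskip

\begin{claim}
\label{cl:pad}
For every $p(u,v,w,x)$ there are independent uniform random variables $T,A,B$ and a random variable $K$ independent of $X$, such that $X$ is a function of $(A,B,K)$ and
\[
\cP_1(T,A,B,K,K)=\cP_3(U,V,W).
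\]
\end{claim}

\begin{IEEEproof}
Regard the alphabets of $U,V,W,X$ as subsets of $\mathbb Z_m$. Take {\em keys} $T$, $A=(A_1,A_2,A_3)$ and $B=(B_1,B_2,B_3)$, whose seven symbols are independent, uniform on $\mathbb Z_m$, and jointly independent of $(U,V,W,X,Y,Z)$. Put
\begin{equation}
\label{eq:K}
K=(\,W+T,\;\; W+A_1,\;\; U+A_2,\;\; W+B_1,\;\; V+B_2,\;\; X+A_3+B_3\,).
\end{equation}
Then $X$ is a function of $(A,B,K)$, and $(T,A,B,K)\to X\to(Y,Z)$ is a Markov chain.

Let $J$ consist of some of the three keys. Call an entry of $K$ {\em open} if all its key symbols belong to $J$, and let $S_J$ be the variables hidden in the open entries:
\[
\begin{array}{c|c|c|c|c|c}
J & \text{none} & T & A \text{ or } (T,A) & B \text{ or } (T,B) & (T,A,B)\\ \hline
S_J & \text{none} & W & (U,W) & (V,W) & (U,V,W,X)
\end{array}
\]
Knowing $(K,J)$ is the same as knowing $S_J$, $J$ and the entries that are not open. Each of those entries contains a key symbol that is outside $J$ and occurs in no other entry. So $J$ and those entries are jointly uniform given $(U,V,W,X,Y,Z)$, and are therefore independent of it. It follows that $K$ is independent of $X$ (take $J$ empty), and that
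\begin{equation}
\label{eq:pad}
I(K,J;Y)=I(S_J;Y),\qquad I(K,J;Z)=I(S_J;Z).
\end{equation}

With $W^*=(T,K)$, the chain rule and \eqref{eq:pad} give
\[
I(W^*;Y)=I(W;Y),\qquad I(A;Y|W^*)=I(U;Y|W),\qquad I(A;Y|B,W^*)=I(X;Y|V,W),
\]
where the last equality also uses $I(U;Y|V,W,X)=0$. By symmetry the same holds with $(A,U,Y)$ and $(B,V,Z)$ exchanged. Hence $\cP_2(A,B,W^*)=\cP_3(U,V,W)$.

By Claim \ref{cl:compare}, $\cP_1(T,A,B,K,K)$ is this polytope intersected with \eqref{eq:f} and its mirror image. By \eqref{eq:pad}, inequality \eqref{eq:f} reads $R_1\le I(A;Y|K)=I(U,W;Y)$. This already holds in $\cP_3(U,V,W)$, where $R_1\le R_0+R_1\le I(U,W;Y)$. The mirror image is redundant for the same reason.
\end{IEEEproof}
\medskip

Thus every $\cP_1$ lies in a $\cP_2$, every $\cP_2$ lies in a $\cP_3$, and every $\cP_3$ is a $\cP_1$ that obeys all the restrictions in Theorem \ref{th:main}(i). The three unions therefore coincide, with or without those restrictions. To finish part (i) it remains to see that this union is closed, which is shown in Claim \ref{cl:card}.

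\medskip
\begin{remark}
The last entry of \eqref{eq:K} uses both $A$ and $B$, so that neither key alone reveals it. In \cite{nai11}, $X$ is made deterministic by adjoining the encoder's randomness to $U$. That suffices for Bound \ref{bd:mid}, but it can shrink $\cP_3$: for constant $U,V,W$, adjoining $X$ to $U$ turns the sum-rate bound $I(X;Z)$ into $I(X;Y)$. Splitting $X$ as in \cite{nae07} avoids this.
\end{remark}

\section{The UVW outer bound}
\label{se:uvw}

\subsection{Computability}

\begin{claim}
\label{cl:card}
Bound \ref{bd:uvw} is unchanged by the restrictions $|\mathcal W|\le|\cX|+5$ and $|\mathcal U|,|\mathcal V|\le|\cX|+1$. It is a compact set.
\end{claim}
\medskip

\begin{IEEEproof}
We use the finite form of the standard support lemma \cite{ak75}. Given $p(s,x)$ and real functions $f_1,\dots,f_d$ on the support of $p(s)$, there is a distribution $q(s)$ on at most $|\cX|+d-1$ points of that support such that
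\begin{equation}
\label{eq:supp}
\sum_s q(s)p(x|s)=p(x)\ \text{ for all } x,\qquad
\sum_s q(s)f_i(s)\ge\sum_s p(s)f_i(s)\ \text{ for all } i.
\end{equation}
To see this, consider the vectors $q\ge0$ that satisfy the first condition, and satisfy the second with equality for $i<d$. They form a polytope of distributions that contains $p(s)$ and is defined by $|\cX|+d-1$ equations. Take a vertex maximizing $\sum_s q(s)f_d(s)$. A vertex has no more non-zero coordinates than there are equations.

The right sides in Bound \ref{bd:uvw} are non-decreasing functions of the six terms
\[
I(W;Y),\quad I(W;Z),\quad I(U;Y|W),\quad I(X;Z|U,W),\quad I(V;Z|W),\quad I(X;Y|V,W).
\]
Apply \eqref{eq:supp} to $S=W$ with $d=6$. The functions are $-H(Y|W=w)$, $-H(Z|W=w)$ and the last four terms evaluated at $W=w$. Replace $p(w)$ by $q(w)$ and keep $p(u,v,x|w)$. Since $p(x)$ is preserved, none of the six terms decreases, and now $|\mathcal W|\le|\cX|+5$.

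Next, for each $w$, apply \eqref{eq:supp} to $p(u,x|w)$ with the two functions $-H(Y|U=u,W=w)$ and $I(X;Z|U=u,W=w)$. Keep $p(x|u,w)$, and label the surviving values of $U$ by elements of $\{1,\dots,|\cX|+1\}$. This preserves $p(w,x)$ and does not decrease the two terms containing $U$. Treat $V$ likewise. No term contains both $U$ and $V$, so we may join the two new distributions by making $U$ and $V$ independent given $(W,X)$.

With the alphabets fixed, the pairs (distribution, rate triple) that satisfy the inequalities form a closed and bounded set. Its projection onto the rates is compact.
\end{IEEEproof}
\medskip

This completes parts (i) and (ii) of Theorem \ref{th:main}. It also shows that $m=|\cX|+5$ is enough in \eqref{eq:K}. Hence Bound \ref{bd:nj} can be evaluated as it stands, with $|\mathcal T|=m$, $|\mathcal U|=|\mathcal V|=m^3$ and $|\mathcal W_1|=|\mathcal W_2|=m^6$.

\subsection{Private messages}

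The last claim is part (iii) of Theorem \ref{th:main}.

\medskip
\begin{claim}
\label{cl:uv}
A triple $(0,R_1,R_2)$ lies in Bound \ref{bd:uvw} if and only if $(R_1,R_2)$ lies in the UV outer bound \cite{nae07}, that is, if and only if for some $p(u,v,x)$
\begin{align*}
R_1&\le I(U;Y), & R_1+R_2&\le I(U;Y)+I(X;Z|U),\\
R_2&\le I(V;Z), & R_1+R_2&\le I(V;Z)+I(X;Y|V).
\end{align*}
\end{claim}

\begin{IEEEproof}
For $R_0=0$ and constant $W$, these are the inequalities of Bound \ref{bd:uvw}. Conversely, let $(0,R_1,R_2)\in\cP_3(U,V,W)$. Use $\mu\le I(W;Y)$ in the two inequalities containing $U$, and $\mu\le I(W;Z)$ in the two containing $V$. The result is the display above for the auxiliaries $(U,W)$ and $(V,W)$.
\end{IEEEproof}

\section{Conclusion}

The New-Jersey inequalities differ from those of Bound \ref{bd:mid} only by non-negative terms that vanish when $W_1=W_2$ is independent of the input, and by two bounds on the individual rates. The ciphertext \eqref{eq:K} makes those terms vanish and those two bounds redundant. It also supplies independent uniform auxiliaries and a deterministic input. In this way every polytope of the UVW bound is itself a polytope of the New-Jersey bound.

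\end{document}
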